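# SIGNAL RECOVERY FROM DATA GROUPED AT THE NYQUIST RATE

Claude

*Autonomous unpublished manuscript*

### ABSTRACT

We study how far noisy samples of a band-limited signal can be compressed by grouping them into weighted sums. The signals are periodic in $D$ variables and have $d$ degrees of freedom. Their spectrum is a dilate of a fixed symmetric region with a mildly regular boundary, such as an interval or a ball. We show that exactly $d$ sums give relative grouping error $\delta$, with each sample entering only $O(\log^D(1/\delta))$ sums. This order is optimal unless it exceeds $d$. On stable sampling designs, the mean square error is within a factor $1+O(\delta^2)$ of that of least squares on the full data. The groups overlap and may be disconnected, and the weights have condition number at most $\delta^{-1}$ times a polylogarithmic factor. For an interval spectrum, we prove that neither connected groups nor a bounded condition number can give such a result. Finite records of non-periodic signals on the line are also treated.

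**KEYWORDS:** band-limited signals, data grouping, Nyquist rate, irregular sampling, sparse bases, statistical efficiency

## 1. SIGNAL RECOVERY AND DATA GROUPING

A band-limited signal is often observed through far more samples than it has degrees of freedom. A real signal of finite energy and bandwidth $\Omega$, written $f\in\mathrm{BL}(\Omega)$, has the cardinal expansion

$$f(t)=\sum_{k\in\mathbb Z}f(k\pi/\Omega)\,\frac{\sin(\Omega t-k\pi)}{\Omega t-k\pi}.\tag{1}$$

It is thus described by $\Omega/\pi$ numbers per unit time, the Nyquist rate. See Landau [1] for general spectra.

The count is exact for periodic signals, which we treat first. Let $\mathbb T^D=(\mathbb R/\mathbb Z)^D$ and $e_m(t)=e^{2\pi\mathrm i m\cdot t}$, and write $\|\cdot\|$ for the $L^2$ norm. For a symmetric set $S\subset\mathbb Z^D$ of $d$ points, the real trigonometric polynomials with frequencies in $S$ form a $d$-dimensional space $\mathrm{BL}(S)$. We observe

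$$y_j=f(t_j)+\varepsilon_j,\qquad j=1,\dots,n,\tag{2}$$

at known, possibly irregular points. The errors are uncorrelated, with mean zero and variance $\sigma^2$.

A *grouping rule* is a family of bounded real Borel functions $w_1,\dots,w_N$. It replaces the data by

$$\hat y_k=\sum_j w_k(t_j)y_j,\qquad k=1,\dots,N.\tag{3}$$

Put $Wv=\sum_kv_kw_k$, and let $V$ be the range of $W$. Besides $N$, three quantities describe the rule.

- (a) The *load* $s=\max_t\#\{k:w_k(t)\ne0\}$ is the largest number of sums that one sample can enter.
- (b) The *grouping error* is the supremum of $\operatorname{dist}(f,V)$ over $f\in\mathrm{BL}(S)$ with $\|f\|=1$. It equals 1 whenever $N<d$.
- (c) The *condition number* $\kappa$ is the ratio of the largest to the smallest singular value of $W:\mathbb R^N\to L^2$.

Pawlak and Stadtmüller [2] used (3) with translates $w_k(t)=w((kh-t)/h)$ to reduce both storage and computation. They asked how many sums a prescribed accuracy requires. Their error bound contains a power of $h$, so it calls for an ever finer grid as the accuracy increases.

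Overlapping translates, as in the nonuniform fast Fourier transform [3], give an error exponentially small in $s$, provided that the grid is oversampled. For the Kaiser–Bessel kernel the exponential factor is $\exp(-\pi s\sqrt{1-d/N})$, which gives nothing at $N=d$; see [4]. Local interpolation behaves similarly. Huang and Zhang [5] proved that its optimal error with $s$ samples decays exponentially under oversampling, but only as $s^{-1/2}$ at the Nyquist rate. Fourier and prolate coefficients [6], [7] need no oversampling, but every sample enters every coefficient. When the spectrum is a disk, stable non-redundant point sampling of the plane is impossible [8], [9].

These results suggest that minimal storage and a small load exclude each other. We show that they do not, once the weights need not be translates of one function.

## 2. ACCURACY OF GROUPING WITHOUT OVERSAMPLING

Let $\Sigma\subset\mathbb R^D$ be bounded and symmetric, with nonempty interior. Assume that for some $0<\gamma<1$,

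$$\operatorname{vol}\{\xi:\operatorname{dist}(\xi,\partial\Sigma)\le\rho\}\le C\rho^\gamma,\qquad0<\rho\le1.\tag{4}$$

Finite unions of convex bodies satisfy (4). For $R\ge1$ put $S=\mathbb Z^D\cap R\Sigma$, and assume $d=|S|\ge3$. Then $d\asymp R^D$. The letters $c,C$ denote positive constants depending only on $\Sigma$.

Call a measure on $\mathbb T^D$ *admissible* if it gives mass at most $R^{-D}$ to every half-open coordinate cube of side $1/R$. Lebesgue measure is an example.

**Theorem 1** *Suppose that (4) holds and $0<\delta\le1/2$. There is a grouping rule with*

$$N=d,\qquad s\le C\log^D(1/\delta),\qquad\kappa\le C\delta^{-1}\log^C(d/\delta),$$

*and a linear map $f\mapsto v(f)\in\mathbb R^d$, such that*

$$\|f-Wv(f)\|_{L^2(\mu)}\le\delta\|f\|\tag{5}$$

*for every $f\in\mathrm{BL}(S)$ and every admissible $\mu$.*

The bound on the load does not depend on $d$, and the same weights serve all sampling designs. The next result shows what cannot be improved.

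**Theorem 2** *Consider any rule with $N=d$ and grouping error at most $\delta\le1/2$.*

*(i) We have $s\ge c\min\{d,\log^D(1/\delta)\}$.*

*(ii) Let $D=1$ and let $\Sigma$ be an interval. If each set $\{w_k\ne0\}$ is an arc up to a null set, then for fixed $\delta$ and $d\to\infty$,*

$$s\ge\big(\pi^{-2}\log(\delta^{-2}-1)-o(1)\big)\log d.$$

*(iii) If $D=1$ and $\Sigma$ is an interval, then $\kappa\log(2s)\ge c\log\log d$. If $D\ge2$ and $\Sigma$ is the unit ball, then $\kappa\log(2s)\ge c\log d$.*

An orthonormal basis of $\mathrm{BL}(S)$ has load at most $d$. Hence the least load at $N=d$ has the exact order $\min\{d,\log^D(1/\delta)\}$. Part (ii) shows that blocks of consecutive samples cannot attain it, even if they overlap and carry different weights. For the ball, the least $\kappa$ at fixed $\delta$ and sufficiently large fixed load lies between two powers of $\log d$. For the interval, our bounds on $\kappa$ leave a wider gap.

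We now return to the noisy data.

**Corollary 1** *In (2), let each half-open coordinate cube of side $1/R$ contain at most $b$ sampling points. Suppose that $\sum_jf(t_j)^2\ge A^{-1}bR^D\|f\|^2$ on $\mathrm{BL}(S)$, and that $A\delta^2<1$. Then the $d$ sums of Theorem 1 determine an unbiased estimator $\hat f$ with*

$$\mathbb E(\hat f(t)-f(t))^2\le(1-A\delta^2)^{-1}\,\mathbb E(\hat f_{\rm LS}(t)-f(t))^2$$

*for all $t$ and all $f\in\mathrm{BL}(S)$. Here $\hat f_{\rm LS}$ is the least squares estimator from the ungrouped data.*

The non-periodic signals of [2] require only logarithmically many additional sums.

**Corollary 2** *Let $T>0$, $d=2\lceil\Omega T/\pi\rceil+1$ and $0<\delta\le1/2$. There is a rule on $[-T,T]$ with*

$$N\le d+C\log(1/\delta)\log d,\qquad s\le C\log(1/\delta),$$

*where $C$ is absolute, having the following property. If $\mu$ is a measure on $[-T,T]$ giving mass at most $\pi/\Omega$ to each half-open interval of length $\pi/\Omega$, then*

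$$\operatorname{dist}_{L^2(\mu)}(f,V)\le\delta\|f\|_{L^2(\mathbb R)}\qquad\text{for all }f\in\mathrm{BL}(\Omega).\tag{6}$$

*If the sampling points lie in $[-T,T]$, with at most $b$ in each such interval, the least squares fit $\hat f\in V$ is a function of the sums and satisfies*

$$\mathbb E\sum_j(\hat f(t_j)-f(t_j))^2\le\sigma^2N+\frac{b\Omega}{\pi}\,\delta^2\|f\|^2_{L^2(\mathbb R)}.$$

By the Landau–Widom eigenvalue asymptotics [6], any space satisfying (6) for Lebesgue measure has dimension at least $d+(\pi^{-2}\log(\delta^{-2}-1)-o(1))\log d$, for fixed $\delta$ and $d\to\infty$. So the excess in Corollary 2 has the optimal order even among rules of unrestricted load.

These results count real numbers and updates per sample. They do not count the work of evaluating the weights or of solving the final linear system. We also claim no saving in bits, since a larger $\kappa$ calls for higher precision.

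## 3. CONSTRUCTION OF THE GROUPING RULE

We expand the signal in a non-redundant basis. Most basis functions are short in time. The remaining ones are long, but their sum can be computed by a sparse network with fewer intermediate quantities than there are short functions.

Storing those quantities in addition to the coefficients would amount to oversampling. We store them *in place of* some coefficients of short functions. If the network calls for $z=\phi$, where $\phi$ involves few stored numbers, we make $z$ a free variable and define one such coefficient by $a=(z-\phi)/\eta$. The number of variables is unchanged and $a$ is still cheap to read. Since $z=\phi+\eta a$, the network is only slightly perturbed when $\eta$ is small.

The basis is a local cosine basis of Coifman and Meyer [10], in the biorthogonal form of [11]. It is built on Whitney partitions, as in Israel [12] and Israel and Mayeli [13]. The network is a multilevel interpolation scheme of the kind used in fast summation [14]. The exchange of variables is related in spirit to succinct data structures [15] and to approximate algebraic algorithms [16].

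We may assume that $R$ is large, since otherwise an orthonormal basis of $\mathrm{BL}(S)$ proves Theorem 1. Euclidean norms of vectors are written $|\cdot|$.

### 3.1. Partition of the spectrum

Let $J$ be the least integer with $R\Sigma\subset[-2^J,2^J)^D$, so that $2^J\asymp R$. A *box* $B$ is a product of dyadic integer intervals $\{k2^i,\dots,(k+1)2^i-1\}$ with $0\le i\le J$. Its side lengths are denoted by $\ell_1,\dots,\ell_D$.

We identify a side of length $\ell$ with the real interval $[\alpha,\alpha+\ell]$ that has half-integer endpoints and contains it. Then $2B$ and $3B$ denote concentric dilates. Dilation preserves inclusions between boxes.

A box has *level* $j$ if its shortest side has length $2^{J-j}$. For $j\ge1$, its *parent* is obtained by replacing every shortest side by the dyadic interval of twice the length containing it. The parent has level $j-1$, and a box has at most $3^D$ children. Boxes of level $j$ have at most $(1+j)^D$ shapes, and distinct boxes of one shape are disjoint.

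Partition $S$ into maximal dyadic cubes. Split each side of length $\ell\ge4$ of each cube into consecutive pieces of lengths

$$1,\ 1,\ 2,\ \dots,\ \ell/4,\ \ell/4,\ \dots,\ 2,\ 1,\ 1.$$

Split shorter sides into single points. The products of these pieces are the *tiles*, and they partition $S$. Tiles and their ancestors are called *nodes*. A node is *inner* if it is not a tile. From now on only nodes count as children, so tiles have none.

**Lemma 1** *The nodes of level $j$ satisfy $\sum|B|\le C(1+j)^D2^{-\gamma j}d$.*

*Proof.* The case $j=0$ is clear. A maximal cube of side $2^{J-i}$, $i\ge1$, lies within distance $C2^{J-i}$ of $R\,\partial\Sigma$. By (4), the cubes of this size contain at most $C2^{-\gamma i}d$ points in total. That bound also holds for $i=0$.

Put $\ell=2^{J-j}$. A tile of level at least $j$ lies within sup-distance $2\ell$ of the boundary of its maximal cube. Its ancestor of level $j$ lies within distance $\ell$ of the tile. Thus all nodes of level $j$ lie in the $3\ell$-neighborhoods of the boundaries of maximal cubes.

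For $i\ge j$ these neighborhoods lie within distance $C\ell$ of $R\,\partial\Sigma$, so together they contain at most $C2^{-\gamma j}d$ lattice points. For $i<j$ they contain at most $\sum_{i<j}C2^{i-j}2^{-\gamma i}d\le C2^{-\gamma j}d$ points. Multiplying by the number of shapes proves the lemma. ∎

By Lemma 1 there is a constant $j_0\ge1$, depending only on $\Sigma$, such that

$$\sum_{j\ge j_0}\ \sum_{B\text{ a node of level }j}2\cdot12^D(8+4j)^D|B|\le d/2.\tag{7}$$

Discard the inner nodes of level less than $j_0$. What remains is a forest with at most $C$ roots, namely the nodes of level $j_0$ and the tiles of smaller level.

### 3.2. A basis and an exact network

Let $\Lambda\ge D+4$ be a power of two, to be chosen later. Let $\theta$ be the distribution function of a sum of $\Lambda$ independent variables uniform on $[-1/\Lambda,1/\Lambda]$. It rises from 0 to 1 on $[-1,1]$, and $\theta(x)+\theta(-x)=1$.

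Each node $B$ receives a window $\beta_B$, the product over its sides $[\alpha,\alpha+\ell]$ of functions

$$\theta\Big(\frac{\xi-\alpha_-}{\rho_-}\Big)-\theta\Big(\frac{\xi-\alpha_+}{\rho_+}\Big),\qquad\ell/4\le\rho_\pm\le\ell/2.\tag{8}$$

- For a tile, take $\alpha_-=\alpha$ and $\alpha_+=\alpha+\ell$. The radius at a cut is half the length of the shorter adjacent piece, and it is $1/2$ at the ends of a side of the maximal cube. Then $\beta_B$ vanishes outside $2B$, and also at lattice points outside that cube.
- For an inner node, take $\alpha_-=\alpha-3\ell/4$, $\alpha_+=\alpha+7\ell/4$ and $\rho_\pm=\ell/4$. Then $\beta_B=1$ on $2B$ and $\beta_B=0$ outside $3B$.

In both cases $0\le\beta_B\le1$. For a tile $B$ and $0\le k_i<\ell_i$ put

$$c_{B,k}(m)=\prod_{i=1}^D\sqrt{2/\ell_i}\,\cos\frac{\pi(k_i+1/2)(m_i-\alpha_i)}{\ell_i}.$$

There are exactly $d$ pairs $(B,k)$. For $a\in\mathbb R^d$ define

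$$F(a)=\sum_{B,k}a_{B,k}\sum_m\beta_B(m)c_{B,k}(m)e_m,\qquad\Phi a=\operatorname{Re}\big((1-\mathrm i)F(a)\big).$$

**Lemma 2** *The map $\Phi:\mathbb R^d\to\mathrm{BL}(S)$ is bijective, and $2^{-D/2}|a|\le\|\Phi a\|=\|F(a)\|\le|a|$.*

*Proof.* Consider one side of a maximal cube. On each piece the cosines form an orthonormal basis, that of the discrete cosine transform of type IV. They are even about the left endpoint and odd about the right one.

Replacing the indicators of the pieces by the windows (8) therefore affects only the pairs of lattice points $(\alpha+x,\alpha-x)$ with $0<x<\rho$, where $\alpha$ is a cut of radius $\rho$. These pairs are disjoint. On each of them the replacement acts by

$$\begin{pmatrix}\vartheta&\vartheta-1\\1-\vartheta&\vartheta\end{pmatrix},\qquad\vartheta=\theta(x/\rho).$$

This is a rotation times a number in $[2^{-1/2},1]$. Taking tensor products, and then the direct sum over maximal cubes, gives the bounds for $\|F(a)\|$.

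Finally, $F(a)$ has real Fourier coefficients supported in $S$, and the functions $\operatorname{Re}((1-\mathrm i)e_m)$, $m\in S$, form an orthonormal basis of $\mathrm{BL}(S)$. ∎

To each node attach the grid $G_B=\{p\in\mathbb T^D:4\ell_ip_i\in\mathbb Z\text{ for all }i\}$, which has $n_B=4^D|B|$ points. For a function $g$ and a vector $x\in\mathbb C^{G_B}$ put

$$Z_Bg=n_B^{-1/2}g|_{G_B},\qquad K_Bx(t)=n_B^{-1/2}\sum_px_p\,\check\beta_B(t-p).$$

Here $\check\beta(t)=\int\beta(\xi)e^{2\pi\mathrm i\xi\cdot t}d\xi$, and the sum runs over the periodic extension of the grid to $\mathbb R^D$.

The Fourier coefficients of $K_Bx$ are $\beta_B(m)\hat x(m)$, where $\hat x$ is the unitary discrete Fourier transform. No two frequencies in $3B$ are aliased on $G_B$. Hence, if $g$ has its frequencies in $3B$,

$$\|K_Bx\|\le|x|,\qquad|Z_Bg|=\|g\|,\qquad(K_BZ_Bg)^\wedge=\beta_B\hat g.\tag{9}$$

For a tile, expand the cosines into exponentials. This shows that its part of $F(a)$ is $K_BE_Ba$, where the vector $E_Ba$ is as follows. At each of the $2^D$ points $(\pm(2k_i+1)/(4\ell_i))_i$ it equals $a_{B,k}$ times a constant of modulus $2^{D/2}$. At grid points not of this form it is zero.

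For a family $x=(x_B)$ indexed by the forest, define

$$(Lx)_B=\sum_{B'\text{ a child of }B}Z_BK_{B'}x_{B'},\qquad Kx=\sum_{B\text{ a root}}K_Bx_B.$$

Let $(Ea)_B=E_Ba$ at tiles and $(Ea)_B=0$ at inner nodes. The operator $L$ is nilpotent. Write $x_{[j]}$ for the part of $x$ at level $j$.

**Lemma 3** *The vector $x^0=(I-L)^{-1}Ea$ satisfies $Kx^0=F(a)$ and $|x^0_{[j]}|\le C|a|$ for all $j$. Moreover, for every $x$,*

$$|(I-L)^{-1}x_{[j]}|\le C(1+j)^{D+1}|x_{[j]}|.\tag{10}$$

*Proof.* Let $F_B$ be the part of $F(a)$ coming from the tiles in the subtree of $B$. Its frequencies lie in $2B$. Induction from the tiles, using (9), gives $K_Bx^0_B=F_B$ at all nodes and $x^0_B=Z_BF_B$ at inner nodes. Nodes of one level have disjoint subtrees, so the first two assertions follow from Lemma 2.

By (9), the contribution of $x_{B'}$ to $L^kx$ at the $k$-th ancestor $B$ of $B'$ has the form $Z_Bg$, where $g$ has frequencies in $3B'$ and $\|g\|\le|x_{B'}|$. A frequency lies in at most $C(1+j)^D$ of the sets $3B'$ of level $j$. The Cauchy–Schwarz inequality gives $|L^kx_{[j]}|^2\le C(1+j)^D|x_{[j]}|^2$. Summing over $0\le k\le j$ proves (10). ∎

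### 3.3. Truncation

For a node of level $j$, divide the region

$$-2\Lambda(1+j)\le\ell_it_i<2\Lambda(1+j),\qquad i=1,\dots,D,$$

into $(4+4j)^D$ half-open rectangles with sides $\Lambda/\ell_i$. Define $K_{B,\nu}$ like $K_B$, with $\check\beta_B$ restricted to the $\nu$-th rectangle, and put $\tilde K_B=\sum_\nu K_{B,\nu}$. Using $\tilde K_B$ in place of $K_B$ defines $\tilde L$ and $\tilde K$.

**Lemma 4** *Let $B$ have level $j$. Let $\mu$ be admissible, or be the uniform probability measure on the grid of the parent of $B$. As operators into $L^2(\mu)$,*

$$\|K_{B,\nu}\|,\ \|\tilde K_B\|\le C\Lambda^D,\qquad\|K_B-\tilde K_B\|\le C\Lambda^D(2+2j)^{1-\Lambda}.$$

*Proof.* The derivative of a step of radius $\rho$ in (8) has Fourier transform bounded by $(\Lambda/(2\pi\rho|t|))^\Lambda$. Integration by parts, together with the trivial bound, gives

$$|\check\beta_B(t)|\le3^D|B|\prod_i\chi(\ell_i|t_i|),\qquad\chi(u)=\min\{1,(\Lambda/u)^\Lambda\}.$$

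For a nonincreasing function $\chi_i\ge0$ put $[\chi_i]=\chi_i(0)+\int_0^\infty\chi_i$. Since $\ell_i\le CR$, both kinds of measure give mass at most $C/|B|$ to a half-open rectangle with sides $1/\ell_i$.

Consider a kernel bounded by $n_B^{-1/2}|B|\prod_i\chi_i(\ell_i|t_i-p_i|)$. Its absolute sum over $p$ is at most $C|B|^{1/2}\prod_i[\chi_i]$. Its absolute integral in $t$, against the periodic extension of $\mu$, is at most $C|B|^{-1/2}\prod_i[\chi_i]$. Schur's test bounds the operator norm by $C\prod_i[\chi_i]$.

As $[\chi]\le3\Lambda$, the first two estimates follow. The discarded part of the kernel is bounded by a sum of $D$ such products. In each, one factor is replaced by $\chi(\max\{u,2\Lambda(1+j)\})$, whose bracket is at most $3\Lambda(2+2j)^{1-\Lambda}$. ∎

### 3.4. Proof of Theorem 1

*The variables.* For an inner node $B$ of level $j$, enumerate the pairs $(B',\nu)$, with $B'$ a child of $B$, as $(B_q,\nu_q)$ for $1\le q\le r_B$. Here $r_B\le3^D(8+4j)^D$. Introduce a *register* $z_{B,q}\in\mathbb C^{G_B}$ for each pair, and put $z_{B,0}=0$. By (7), the registers have $n_0\le d/2$ real coordinates in total.

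Call $a_{B,k}$ a *carrier* if the tile $B$ has level less than $j_0$. By (7), there are at least $d/2$ carriers.

Cut the index set $\{k\}$ of each such tile into rectangular *packets* with sides $\min\{\Lambda,\ell_i\}$, and list the carriers packet by packet. Cut the grid of each register into packets with sides $\min\{\Lambda,4\ell_i\}$, and list the real register coordinates packet by packet.

The free variable $v\in\mathbb R^d$ consists of the $n_0$ register coordinates and all the $a_{B,k}$ except the first $n_0$ carriers. Set $x_B=z_{B,r_B}$ at inner nodes and $x_B=E_Ba$ at tiles. Define the residuals

$$u_{B,q}=z_{B,q}-z_{B,q-1}-Z_BK_{B_q,\nu_q}x_{B_q}.\tag{11}$$

Children have level greater than $j_0$, so (11) involves no carriers. Thus $u\in\mathbb R^{n_0}$, ordered like the registers, is a linear function of $v$.

Fix $0<\eta\le1$. For $1\le i\le n_0$, **define the $i$-th carrier to be $u_i/\eta$.** All of $a$ and $x$ are now linear functions of $v$. We define the weights by

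$$\sum_{k=1}^dv_kw_k=Wv=\operatorname{Re}\big((1-\mathrm i)\tilde Kx\big).\tag{12}$$

The map $v\mapsto a$ is a bijection of $\mathbb R^d$. Indeed, $a$ determines $u$, and (11) then determines the registers successively, from the tiles toward the roots.

*The load.* Fix $t$. There are at most $C$ roots, each of level at most $j_0$. For each of them, $\tilde K_Bx_B(t)$ uses a rectangle of at most $C\Lambda$ grid points per side. Hence $Wv(t)$ depends on at most $C\Lambda^D$ free variables directly, and on carriers from at most $C$ packets.

A packet of carriers corresponds to at most $\Lambda^D$ consecutive coordinates of $u$. Each register packet has at most $2\Lambda^D$ real coordinates, so the register packets meeting this run have at most $5\Lambda^D$ real coordinates in total.

On one register packet, the last term of (11) uses at most

$$\min\{5\Lambda+1,4\ell_i\}\le6\min\{\Lambda,4\ell_i\}$$

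points of the child's grid in direction $i$. Each entry of $x_{B_q}$ involves at most two free variables. So the residuals in a packet depend on at most $C$ times as many free variables as the packet has coordinates.

It follows that $Wv(t)$ depends on at most $C\Lambda^D$ coordinates of $v$. That is, $s\le C\Lambda^D$.

*The error.* Summing (11) over $q$ gives

$$x=\tilde Lx+Ea+\bar u,\qquad\bar u_B=\sum_qu_{B,q},\qquad|\bar u|\le CJ^D\eta|a|,$$

where $\bar u_B=0$ at tiles. Put $\lambda=\Lambda^D2^{-\Lambda}$ and $\Gamma=(I-L)^{-1}(\tilde L-L)$. Each node has at most one parent and $3^D$ children. Lemma 4 and (10) therefore give, for any vector $\zeta$,

$$|\Gamma\zeta|\le C\lambda\sum_j(1+j)^{D+2-\Lambda}|\zeta_{[j]}|\le C\lambda\max_j|\zeta_{[j]}|.$$

Take $\Lambda$ large enough that $\|\Gamma\|\le1/2$. From the identity

$$x-x^0=\Gamma(x-x^0)+\Gamma x^0+(I-L)^{-1}\bar u$$

and Lemma 3, we obtain $|x-x^0|\le C(\lambda+\eta J^{2D+2})|a|$.

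Now $\tilde Kx-F(a)=\tilde K(x-x^0)+(\tilde K-K)x^0$. Applying Lemma 4 at the roots yields, for every admissible $\mu$,

$$\|Wv-\Phi a\|_{L^2(\mu)}\le C\Lambda^D(\lambda+\eta J^{2D+2})|a|.\tag{13}$$

Let $\Lambda$ be the least power of two exceeding $C_0\log(1/\delta)$, and let $\eta=c_0\delta\Lambda^{-D}J^{-2D-2}$. For $C_0$ large and $c_0$ small, the right side of (13) is at most $2^{-D/2}\delta|a|\le\delta\|\Phi a\|$. Taking $a=\Phi^{-1}f$ proves (5), with $s\le C\log^D(1/\delta)$.

*The condition number.* Lemma 2 and (5) give $\|Wv\|\asymp|a|$. By (11) and Lemma 4, $|a|\le C(\Lambda J)^C\eta^{-1}|v|$. In the other direction, $|x|\le CJ|a|$ and $|u|\le|a|$, so partial summation of (11) gives $|v|\le C(\Lambda J)^C|a|$. Hence

$$\kappa\le C(\Lambda J)^C\eta^{-1}\le C\delta^{-1}\log^C(d/\delta).\qquad∎$$

## 4. LIMITS ON THE ACCURACY OF GROUPING

We prove Theorem 2. Let $P$ and $Q$ be the orthogonal projections onto $\mathrm{BL}(S)$ and $V$, extended to complex functions. Since $\|(I-Q)P\|\le\delta<1$, the $d$ weights are linearly independent. The two spaces then have equal dimension, so also $\|(I-P)Q\|\le\delta$.

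*Proof of (i).* We use the Remez inequality [17, Theorem 5.1.2]. If a real trigonometric polynomial of degree at most $M$ satisfies $|f|\le1$ outside a subset of $\mathbb T$ of measure at most $\rho\le1/4$, then $|f|\le e^{CM\rho}$ everywhere.

The same holds on $\mathbb T^D$ for an exceptional set of measure at most $\rho^D$; compare [18]. Indeed, the exceptional section in the variable $t_1$ has measure at most $\rho$ for all $(t_2,\dots,t_D)$ outside a set of measure $\rho^{D-1}$. Apply the inequality on these lines, and then use induction on $D$ for each fixed $t_1$.

The sets $\{w_k\ne0\}$ have total measure at most $s$. So some weight $w$ vanishes outside a set $Y$ of measure $s/d$. Normalize $\|w\|=1$ and put $f=Pw$. Then $\|f\|^2\ge3/4$ and $\int_{Y^c}f^2\le\delta^2$. By Chebyshev's inequality, $f^2\le\delta^2d/s$ outside a set of measure at most $2s/d$.

Put $\rho=(2s/d)^{1/D}$. If $\rho>1/4$, then $s\ge cd$. Otherwise $\int_Yf^2\le\delta^2e^{CR\rho}$, and therefore

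$$3/4\le\delta^2\big(1+e^{Cs^{1/D}}\big).$$

Since $s\ge1$, this gives $s\ge c\log^D(1/\delta)$. ∎

*Proof of (ii).* Let $Y=(0,1/2)$. At most $2s$ of the arcs contain $0$ or $1/2$ in their interior. Every other weight is supported, up to a null set, in $Y$ or in $Y^c$.

If $g\in V$ is supported in $Y$ and $f=Pg$, then

$$\|f\|^2=\langle f,g\rangle\le\|\mathbf 1_Yf\|\,\|g\|\le(1-\delta^2)^{-1/2}\|\mathbf 1_Yf\|\,\|f\|.$$

The same holds for $Y^c$, and $P$ is injective on $V$. By the min–max principle, the operator $P\mathbf 1_YP$ on $\mathrm{BL}(S)$ has at most $2s$ eigenvalues in $(\delta^2,1-\delta^2)$.

This operator is the $d\times d$ Toeplitz matrix with symbol $\mathbf 1_Y$. For fixed $\delta$, the number of its eigenvalues in that interval is $(2\pi^{-2}\log(\delta^{-2}-1)+o(1))\log d$; see Slepian [19] and Basor [20]. ∎

*Proof of (iii).* We average over translations, as Arendt and Voigt [21] did in their study of the approximation of Fourier multipliers.

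Normalize $\|W\|=1$ and put $H=WW^*$. This operator vanishes on $V^\perp$ and has its eigenvalues on $V$ in $[\kappa^{-2},1]$. Let $W_+$ be formed from the functions $|w_k|$. The Cauchy–Schwarz inequality gives $\|W_+\|^2\le s$. Hence the kernel of $H^q$, $q\ge1$, satisfies

$$\iint|H^q(t,u)|\,dt\,du\le\langle(W_+W_+^*)^q1,1\rangle\le s^q.$$

Take $q=\lceil4\kappa\rceil$, let $\mathcal T_q$ be the Chebyshev polynomial, and put

$$p(x)=1-\frac{\mathcal T_q(1+\kappa^{-2}-x)}{\mathcal T_q(1+\kappa^{-2})}.$$

The denominator is at least $1+q^2\kappa^{-2}>12$, and $p(0)=0$. Therefore $\|p(H)-Q\|\le1/12$. The absolute values of the coefficients of $p$ sum to at most $C^q$, so the kernel of $p(H)$ has $L^1$ norm at most $(Cs)^q$.

The numbers $\psi(m)=\langle p(H)e_m,e_m\rangle$ are at least $2/3$ on $S$ and at most $1/3$ off $S$. Let $\nu$ be a probability measure on $S$ minus a finitely supported probability measure on $\mathbb Z^D\setminus S$. Then

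$$\tfrac13\le\sum_m\nu(m)\psi(m)\le(Cs)^q\|\hat\nu\|_\infty,\qquad\hat\nu=\sum_m\nu(m)e_m.\tag{14}$$

For $S=\{-M,\dots,M\}$, take $\nu(M+1-k)=-\nu(M+k)$ proportional to $1/(2k-1)$, for $1\le k\le d$. The partial sums of $\sum_k\sin((2k-1)x)/(2k-1)$ are uniformly bounded, so $\|\hat\nu\|_\infty\le C/\log d$. Now (14) gives the first assertion.

For the ball we may assume that $R$ is large. Let $\omega_r$ be the uniform probability measure on the sphere of radius $r$. Put $b=\sqrt D+1$ and $\varphi(\xi)=\prod_i(1-|\xi_i|)_+$, and let $\nu$ be the restriction of $\varphi*(\omega_{R-b}-\omega_{R+b})$ to $\mathbb Z^D$. The integer translates of $\varphi$ sum to 1, so $\nu$ has the required form.

The standard decay estimate for the Fourier transform of the sphere gives

$$|\hat\omega_{R-b}(x)-\hat\omega_{R+b}(x)|\le C\min\{|x|,(R|x|)^{-1/2}\}\le CR^{-1/3}.$$

The function $\hat\varphi$ is nonnegative, and its integer translates also sum to 1. Poisson summation thus yields $\|\hat\nu\|_\infty\le CR^{-1/3}$, and (14) gives the second assertion. ∎

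## 5. RECONSTRUCTION FROM NOISY AND NON-PERIODIC DATA

Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto the span of the vectors $(w_k(t_j))_j$. The sums (3) determine $\Pi y$.

*Proof of Corollary 1.* Put $Xf=(f(t_j))_j$. The measure with mass $1/(bR^D)$ at each $t_j$ is admissible. By (5),

$$|(I-\Pi)Xf|^2\le\delta^2bR^D\|f\|^2\le A\delta^2|Xf|^2.$$

Thus $X^*\Pi X\succeq(1-A\delta^2)X^*X$. The estimator $\hat f=(X^*\Pi X)^{-1}X^*\Pi y$ is unbiased, and its covariance satisfies

$$\sigma^2(X^*\Pi X)^{-1}\preceq(1-A\delta^2)^{-1}\sigma^2(X^*X)^{-1}.$$

Apply this inequality to evaluation at $t$. ∎

*Proof of Corollary 2.* As in the fast Slepian transform [7], we write the signal as a periodic one plus a correction of low numerical rank. Rescale so that $\Omega=\pi$, and enlarge the window to $[-M,M]$, where $d=2M+1$. Put

$$p(t)=\sum_{|k|\le M}f(k)\frac{\sin\pi(t-k)}{d\sin(\pi(t-k)/d)}.$$

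This is a trigonometric polynomial of period $d$ and degree at most $M$. Its energy over a period is at most $\|f\|^2$. Theorem 1, with $\Sigma=(-1/2,1/2)$ and $R=d$, provides $d$ weights of load $C\log(1/\delta)$ that approximate $p$ within $\delta\|f\|/2$ in $L^2(\mu)$.

By (1), $f(t)-p(t)=\pi^{-1}g(t)\sin\pi t$, where

$$g(z)=\sum_{|k|>M}\frac{(-1)^kf(k)}{z-k}+\sum_{|k|\le M}(-1)^kf(k)\Big(\frac1{z-k}-\frac{\pi/d}{\sin(\pi(z-k)/d)}\Big).$$

For $|\operatorname{Re}z|\le M+1/2$ and $|\operatorname{Im}z|\le d$, the expression in parentheses is analytic and bounded by $C(|z-k-d|^{-1}+|z-k+d|^{-1})$.

For $|t|\le M$ put $\Delta(t)=M+1-|t|$. On the disk $|z-t|\le\Delta(t)/2$, the function $g$ is therefore analytic and $|g(z)|\le G(\Delta(t))$, where

$$G(x)=\sum_{i\ge0}\frac{b_i}{x+i},\qquad b_i\ge0,\qquad\sum_ib_i^2\le C\|f\|^2.$$

Since $G$ is nonincreasing, Hilbert's inequality gives

$$\int G(\Delta(t))^2\,d\mu(t)\le C\sum_{x=1}^\infty G(x)^2\le C\|f\|^2.$$

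Partition the window into $O(\log d)$ intervals $I$, with centers $t_I$ and half-lengths at most $\Delta(t_I)/4$. By Cauchy's estimates, the Taylor polynomial of $g$ at $t_I$ of degree less than $q$ has error at $t\in I$ at most

$$2^{1-q}G(\Delta(t_I))\le C2^{-q}G(\Delta(t)).$$

Add the weights $\mathbf 1_I(t)(t-t_I)^k\sin\pi t$ for $0\le k<q=\lceil C\log(1/\delta)\rceil$. They approximate $f-p$ within $\delta\|f\|/2$ in $L^2(\mu)$. They increase the load by at most $q$ and the number of sums by $O(q\log d)$. This proves (6).

The least squares fit has values $\Pi y$ at the sampling points. Its total variance is at most $\sigma^2N$. Its squared bias is bounded by (6), applied to the measure with mass $\pi/(b\Omega)$ at each $t_j$. ∎
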